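# Samples and White Noise Have the Same Minimax Rates up to Logarithms, in Every Metric, for Densities Bounded Above and Below.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the estimation of a function of an unknown density from a sample with its estimation in Gaussian white noise. For every class of densities uniformly bounded away from zero and infinity, and every estimated function with values in a separable metric space, the two minimax errors agree up to logarithmic factors in the error and in the sample size. No smoothness or convexity is assumed, although the two experiments are not equivalent in the sense of Le Cam.

We deduce that well posedness implies the Central Limit Theorem in Banach norms. Let an infinitely differentiable map with bounded derivatives be estimable at the speed $1/\sqrt n$ on an open Hölder class of such densities. Then on interior classes of any higher smoothness it has an estimate which is efficient and asymptotically normal in the same norm, wherever the Gaussian limit exists. That limit always exists if the space does not contain $c_0$.

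*Key words and phrases:* well posed problem, minimax error, white noise, comparison of experiments, unbiased estimate, fractional derivative, efficiency, Central Limit Theorem in Banach space.

*Mathematics Subject Classification:* primary 62B15, 62G20; secondary 60B12, 26A33.

## 1. Notations. Statement of problem.

E. Ostrovsky and L. Sirota [18] estimate the fractional derivative $D^\alpha F$ of a distribution function from a sample, in the Lebesgue–Riesz norms. Following V. D. Konakov, they call a problem *well posed* if the speed $1/\sqrt n$ is attainable, and they remark that asymptotic normality usually comes with it. Fractional derivatives had been estimated earlier in white noise [7], where the order $1/2$ is also critical. Two general questions lie behind these observations.

**Can the speed of estimation depend on whether a density is observed through a sample or in white noise? Does well posedness in a given norm imply the Central Limit Theorem in that norm?**

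We answer the first question up to logarithms, for densities bounded above and below (Theorem 3.1). We answer the second for smooth maps of Hölder densities, with an arbitrarily small loss of smoothness (Theorem 4.1).

The closest earlier result on the first question is Nussbaum's asymptotic equivalence theorem [17], see also [3], [19]. It treats all bounded losses and keeps the constants, but it requires smoothness above $1/2$, and it fails at $1/2$ [4]. For rougher classes, rates have been identified in both models for particular kinds of problems, such as global $L_2$ loss [23] and linear functionals on convex classes [5]. Theorem 3.1 covers every metric loss and every estimated function.

On the second question, uniform limit theorems are known for linear problems [15], [20]. For smooth real functionals, efficiency is known under explicit conditions on the size of the model [8], [10]. In Theorem 4.1 the map is nonlinear, the norm is arbitrary, and the statistical assumption is only that some estimate converges fast enough.

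We now give the details. Let $(X,\mu)$ be a standard probability space, and let $\mathcal F$ be any set of probability densities with respect to $\mu$ such that

$$1/\kappa\le f\le\kappa,\qquad \kappa=\mathrm{const}\ge1. \tag{1.1}$$

We use three experiments of *volume* $n$.

* **Sample:** independent $\xi_1,\dots,\xi_n$ with density $f$.
* **White noise:** $Y(\varphi)=\int\varphi f\,d\mu+n^{-1/2}Z(\varphi)$, $\varphi\in L_2(\mu)$, where $Z$ is the isonormal Gaussian process.
* **Poisson process** with intensity $nf\,d\mu$. This one is auxiliary.

The signal in the white noise is $f$, and not $\sqrt f$ as in [17]. Estimates may be randomized, so an experiment of volume $ln$ provides $l$ independent experiments of volume $n$.

Let $(M,\rho)$ be a separable metric space with closed balls $B(x,r)$, and let $T:\mathcal F\to M$ be any map. The minimax error is

$$r_n(T,\mathcal F)=\inf\Big\{r>0:\ \text{some estimate }\hat T\text{ satisfies }\sup_{f\in\mathcal F}\mathbf P_f\big(\rho(\hat T,T(f))>r\big)\le\tfrac14\Big\}. \tag{1.2}$$

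We write $r_n^{\rm sam}$ for the sample and $r_n^{\rm wn}$ for white noise. The problem is well posed if $r_n=O(n^{-1/2})$.

We will often use the **median argument** [16]. Suppose that an estimate has error above $r$ with probability at most $1/3$. Among $l$ independent copies, choose one that lies within $2r$ of more than half of them. If more than half of the copies have error at most $r$, such a choice exists and its error is at most $3r$. By Hoeffding's inequality this fails with probability at most $e^{-l/18}$.

## 2. Comparison of experiments by unbiased estimates.

**1.** Let $\mathcal P=(P_f)$ and $\mathcal Q=(Q_f)$ be experiments with the same parameter set. We say that $\mathcal Q$ *dominates* $\mathcal P$ if there is a linear map $\Lambda$ from bounded statistics of $\mathcal P$ to statistics of $\mathcal Q$, not depending on $f$, such that

$$\Lambda1=1,\qquad \int(\Lambda u)^2\,dQ_f\le\int u^2\,dP_f\quad\text{for all }u\text{ and }f. \tag{2.1}$$

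Applying this to $u+c$ for all constants $c$ shows that $\Lambda$ preserves expectations. The relation is close to the "less noisy" order of information theory [11], [14].

**Lemma 2.1.** *Under (1.1), the Poisson process of volume $\kappa n$ dominates white noise of volume $n$, and white noise of volume $\kappa n$ dominates the Poisson process of volume $n$.*

**Proof.** We use the familiar exponential vectors of the Gaussian and Poisson Fock spaces, cf. [13]. For bounded $\varphi$, white noise of volume $n_1$ and a Poisson process $\{\xi_i\}$ of volume $n_2$, put

$$a_\varphi=\exp\Big(Y(\varphi)-\frac{\|\varphi\|_2^2}{2n_1}\Big),\qquad b_\varphi=\prod_i\Big(1+\frac{\varphi(\xi_i)}{n_2}\Big).$$

Then

$$\mathbf E_f\,a_\varphi a_\chi=e^{\int(\varphi+\chi)f\,d\mu}\exp\Big(\frac1{n_1}\int\varphi\chi\,d\mu\Big),$$

$$\mathbf E_f\,b_\varphi b_\chi=e^{\int(\varphi+\chi)f\,d\mu}\exp\Big(\frac1{n_2}\int\varphi\chi f\,d\mu\Big).$$

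By Schur's product theorem, the entrywise exponential preserves the order between nonnegative definite matrices. Hence for finite sums

$$\mathbf E_f\Big(\sum c_ib_{\varphi_i}\Big)^2\le\mathbf E_f\Big(\sum c_ia_{\varphi_i}\Big)^2\quad\text{if }n_2=\kappa n_1,$$

and the reverse inequality holds if $n_1=\kappa n_2$. Thus $a_\varphi\mapsto b_\varphi$ in the first case, and $b_\varphi\mapsto a_\varphi$ in the second, defines a map $\Lambda$ satisfying (2.1) on the linear span. The same inequality holds for the density $f\equiv1$, whose laws we denote by $P_1,Q_1$.

The span is dense in $L_2(P_1+P_f)$. For white noise this follows from the uniqueness of Laplace transforms. For the Poisson process, the functions $b_\varphi$ with $-n_2<\varphi\le0$ form a bounded multiplicative family which contains $1$ and generates the $\sigma$-field.

Extend $\Lambda$ to a contraction $L_2(P_1)\to L_2(Q_1)$. Given a bounded $u$ and a density $f$, take $u_i\to u$ in $L_2(P_1+P_f)$ with $u_i$ in the span. Along a subsequence $\Lambda u_i\to\Lambda u$ almost surely for $Q_1$, hence for $Q_f\ll Q_1$. Fatou's lemma gives (2.1). $\square$

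**2.** Domination transfers quadratic risks directly. It does not act in the same way on a general metric loss, because $\Lambda$ need not be positive. The next theorem overcomes this, and its cost depends only on $\log\log|M|$. The growth of balls in the proof is in the spirit of Indyk's nearest neighbour argument [9].

**Theorem 2.1.** *Let $\mathcal Q$ dominate $\mathcal P$. Let $m\ge1$ and $k\ge2$ be integers, and let $T$ take values in a finite metric space $M$ with $|M|\le2^{k^m}$. Suppose that an $M$-valued estimate $\hat y$ in $\mathcal P$ satisfies*

$$\sup_fP_f\big(\rho(\hat y,T(f))>r\big)\le\varepsilon.$$

*Then there is an estimate $\hat T$, based on $mk$ independent copies of $\mathcal Q$, such that*

$$\sup_f\mathbf P_f\big(\rho(\hat T,T(f))>(4m+2)r\big)\le130\,mk^2\varepsilon. \tag{2.2}$$

**Proof.** For $u:M\to R$ put

$$S[u]=\sum_{x\in M}u(x)\,\Lambda\big[\mathbf P(\hat y=x\mid\text{data})\big].$$

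This statistic of $\mathcal Q$ is linear in $u$. By (2.1) and Jensen's inequality,

$$S[1]=1,\qquad\mathbf E_fS[u]^2\le\mathbf E_f\,u(\hat y)^2. \tag{2.3}$$

Fix $f$ and write $B_a=B(T(f),a)$. None of the constructions below depends on $f$. If $0\le u\le1$ and $u$ equals a constant $c$ on $B_r$, then (2.3) for $u-c$ and Chebyshev's inequality give

$$Q_f\big(|S[u]-c|\ge\tfrac12\big)\le4\varepsilon. \tag{2.4}$$

We will build random measures on $M$ whose expected total mass is at most one, while the mass near $T(f)$ grows.

*One step.* Let a finite measure $\nu$ on $M$ and numbers $a\ge0$, $b>0$ be given. Using a new copy of $\mathcal Q$, define

$$u_y(x)=I\big(\rho(x,y)\le a+r\big)\,I\big(\nu(B(x,a+r))\le b\big),\qquad \nu'(y)=\frac{\nu(y)\,S[u_y]^2}{b}. \tag{2.5}$$

For every $x$ we have $\sum_y\nu(y)u_y(x)^2\le b$. So, by (2.3),

$$\mathbf E_f\,\nu'(M)\le1. \tag{2.6}$$

Suppose that $\nu(B_a)>0$ and $\nu(B_{a+2r})\le b$. For $x\in B_r$ and $y\in B_a$ we have $\rho(x,y)\le a+r$ and $B(x,a+r)\subset B_{a+2r}$, so $u_y(x)=1$. Therefore the average

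$$\bar u=\nu(B_a)^{-1}\sum_{y\in B_a}\nu(y)u_y$$

equals $1$ on $B_r$. By (2.4), $S[\bar u]>1/2$ with probability at least $1-4\varepsilon$. On this event the Cauchy–Schwarz inequality gives

$$\nu'(B_a)\ge\frac{\nu(B_a)\,S[\bar u]^2}{b}\ge\frac{\nu(B_a)}{4b}. \tag{2.7}$$

*One stage.* Given $\nu_0$, $a$ and $p\in(0,1)$, put $b=p^{1/k}/4$. Apply the step $k-1$ times in succession, always with these $a$ and $b$. Call the results $\nu_1,\dots,\nu_{k-1}$, and put

$$\bar\nu=k^{-1}(\nu_0+\dots+\nu_{k-1}).$$

Assume that $\nu_0(B_a)\ge p$. Outside an event of probability $4(k-1)\varepsilon$, one of two things happens. Either $\nu_i(B_{a+2r})>b$ for some $i\le k-2$, or (2.7) holds at every step, and then

$$\nu_{k-1}(B_a)\ge p\,(4b)^{-(k-1)}=p^{1/k}>b.$$

In both cases

$$\bar\nu(B_{a+2r})\ge p^{1/k}/(4k). \tag{2.8}$$

*Iteration.* Start from the uniform distribution on $M$, with $a_0=0$ and $p_0=2^{-k^m}$. Perform $m$ stages, each applied to the output of the previous one, with

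$$a_{j+1}=a_j+2r,\qquad p_{j+1}=p_j^{1/k}/(4k).$$

Since $1+k^{-1}+k^{-2}+\dots\le2$, we have $p_m\ge\frac12(4k)^{-2}$. Let $\nu$ be the final measure, and put $a=2mr$. By (2.6), $\mathbf E_f\nu(M)\le1$. By (2.8), outside an event of probability $4m(k-1)\varepsilon$,

$$\nu(B_a)\ge1/(32k^2). \tag{2.9}$$

*Selection.* Call $y\in M$ heavy if $\nu(B(y,a))\ge1/(32k^2)$. Let $L$ be a maximal set of heavy points with mutual distances above $2a$. Their balls of radius $a$ are disjoint, so $\mathbf E_f|L|\le32k^2$. Under (2.9) the point $T(f)$ is heavy, so some point of $L$ lies within $2a$ of it.

Put $v_y(x)=I(\rho(x,y)\le2a+r)$. With one more copy of $\mathcal Q$, let $\hat T$ be the first $y\in L$ such that $S[v_y]\ge1/2$, or a fixed point if there is none.

On $B_r$, the function $v_y$ equals $1$ if $\rho(y,T(f))\le2a$, and it equals $0$ if $\rho(y,T(f))>2a+2r$. Apply (2.4) to all such $y\in L$. Outside a further event of probability $4\varepsilon\cdot32k^2$, we obtain $\rho(\hat T,T(f))\le2a+2r$.

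We have used $m(k-1)+1\le mk$ copies, and $4m(k-1)+128k^2\le130mk^2$. $\square$

## 3. Main result: minimax error in an arbitrary metric.

**Theorem 3.1.** *Let $\mathcal F$ be any class of densities satisfying (1.1), and let $T$ be any map of $\mathcal F$ into a separable metric space.*

**A.** *There is a constant $C$, depending only on $\kappa$, such that for $n\ge16$ and $N\ge Cn\ln n\,\ln\ln n$*

$$r_N^{\rm wn}\le C\ln n\cdot r_n^{\rm sam},\qquad r_N^{\rm sam}\le C\ln n\cdot r_n^{\rm wn}. \tag{3.1}$$

**B.** *For $\eta\in(0,1]$, $n\ge n_0(\kappa,\eta)$ and $N\ge n^{1+\eta}$,*

$$r_N^{\rm wn}\le\frac{600}\eta\,r_n^{\rm sam},\qquad r_N^{\rm sam}\le\frac{600}\eta\,r_n^{\rm wn}. \tag{3.2}$$

**Proof.** Take integers $m\ge1$, $k\ge2$, and put $l=\lceil18\ln(1040\,mk^2)\rceil$. We show that the conditions

$$k^m\ge32\kappa ln,\qquad N\ge256\,\kappa mkln \tag{3.3}$$

imply

$$r_N^{\rm wn}\le114\,m\,r_n^{\rm sam},\qquad r_N^{\rm sam}\le114\,m\,r_n^{\rm wn}. \tag{3.4}$$

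Then **A** follows with $k=2$ and $m=\lceil C_1(\kappa)\ln n\rceil$. Part **B** follows with $k=\lceil n^{\eta/2}\rceil$ and $m=\lceil4/\eta\rceil$.

Suppose that in one of the two models an estimate of volume $n$ has error above $r$ with probability at most $1/4$. If that model is white noise, let $\mathcal P$ be white noise of volume $n_1=16ln$. If it is the sample, let $\mathcal P$ be the Poisson process of volume $n_1$.

By Chebyshev's inequality, a Poisson process of volume $16n$ has fewer than $n$ points with probability below $1/12$. So in both cases the median argument gives an estimate $\hat y$ in $\mathcal P$ with

$$\sup_fP_f\big(\rho(\hat y,T(f))>3r\big)\le\varepsilon:=\frac1{1040\,mk^2}.$$

Next we reduce $M$ to a finite set. In both cases

$$\int\Big(\frac{dP_f}{dP_1}\Big)^2dP_1=\exp\big(n_1\|f-1\|_2^2\big)\le e^{\kappa n_1}.$$

The Cauchy–Schwarz inequality therefore gives

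$$P_1\big(\hat y\in B(T(f),3r)\big)\ge(1-\varepsilon)^2e^{-\kappa n_1}\ge\tfrac12e^{-\kappa n_1}.$$

Let $M_0$ be a maximal subset of $T(\mathcal F)$ with mutual distances above $6r$. The balls of radius $3r$ about its points are disjoint, so

$$|M_0|\le2e^{\kappa n_1}\le2^{32\kappa ln}\le2^{k^m}.$$

Choose $T_0(f)\in M_0$ within $6r$ of $T(f)$, and let $\hat y_0$ be a point of $M_0$ nearest to $\hat y$. If $\rho(\hat y,T(f))\le3r$, then $\rho(\hat y_0,T_0(f))\le2\rho(\hat y,T_0(f))\le18r$.

Let $\mathcal Q$ be the other experiment of Lemma 2.1, with volume $\kappa n_1$. Apply Theorem 2.1 to $T_0$ and $\hat y_0$. From total volume $mk\kappa n_1\le N/16$ we obtain an estimate of $T(f)$ whose error exceeds

$$18(4m+2)r+6r\le114\,mr$$

with probability at most $1/8$.

If $\mathcal Q$ is white noise, this proves the first inequality in (3.4). If $\mathcal Q$ is Poisson, then by Markov's inequality it uses more than $N$ points with probability at most $1/16$. A sample of volume $N$ thus suffices, which proves the second. $\square$

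**Remark 3.1.** By **A** and the monotonicity of $r_n$, the sequence $\ln r_n/\ln n$ has the same upper limit in the two models, and the same lower limit. So the minimax exponents always coincide. By **B**, a logarithmic rate $r_n\asymp(\ln n)^{-c}$ in one model holds in the other with no additional factor.

**Remark 3.2.** The theorem does not extend to arbitrary losses, and so it cannot be proved by simulating one experiment from the other. Here is an example in the spirit of [4].

Divide $[0,1]$ into $H$ equal intervals. Let $h_i$ equal $1$ and $-1$ on the two halves of the $i$-th interval, and $0$ elsewhere. Put $f=1+\frac12\sum w_ih_i$ with independent uniform signs $w_i$. The task is to choose any index $i$ and guess $w_i$.

A single observation $\xi_1$ does this with probability $3/4$. White noise of volume $N$ reduces to independent normal variables $Y_i$ with means $\sigma w_i$ and variance one, where $\sigma^2=N/(4H)$. All posterior odds are at most $\exp(2\sigma\max_i|Y_i|)$, which tends to one in probability as $H\to\infty$. Hence for every $N$ the best probability of success tends to $1/2$.

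## 4. Central Limit Theorem in an arbitrary Banach norm.

**0.** In this section $X$ is the $d$-dimensional torus and $\mu$ is Lebesgue measure. Let $\{1\}\cup\{e_\lambda\}$ be the periodized Meyer wavelet basis [6], and let $|\lambda|\ge0$ denote the level. Level $j$ has $O(2^{jd})$ elements, and $\sum_{|\lambda|=j}|e_\lambda|\le C2^{jd/2}$. For a function or a measure $h$ with coefficients $h_\lambda$, put

$$\|h\|_{(s)}=\sup_\lambda2^{|\lambda|(s+d/2)}|h_\lambda|,\qquad\Pi_Jh=\sum_{|\lambda|<J}h_\lambda e_\lambda.$$

On functions with zero mean, $\|\cdot\|_{(s)}$ is the Hölder–Zygmund norm of order $s$. Fix $s>0$, and let $E$ be the closed span of $\{e_\lambda\}$ in this norm.

*We suppose that $U$ is a bounded open convex subset of $1+E$ consisting of densities that satisfy (1.1). We suppose also that $\mathcal B$ is a separable Banach space, and that $T:U\to\mathcal B$ has bounded Fréchet derivatives of every order.*

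Let $(\zeta_\lambda)$ be a centered Gaussian family with covariances $\mathrm{Cov}_f(e_\lambda(\xi_1),e_{\lambda'}(\xi_1))$. By (1.1), its covariance operator lies between $\kappa^{-1}I$ and $\kappa I$. Define

$$G_{f,J}=\sum_{|\lambda|<J}\zeta_\lambda\,T'(f)e_\lambda,\qquad\ell_J(f)=\sup_{J'>J}\mathbf E\|G_{f,J'}-G_{f,J}\|.$$

Call $f$ *pregaussian* if $\ell_J(f)\to0$. Then $G_{f,J}$ converges in mean to a Gaussian element $G_f$ of $\mathcal B$. For $b\in\mathcal B^*$, the variance of $b(G_f)$ is $\mathrm{Var}_f\,\psi_b(\xi_1)$, where

$$\psi_b=\sum_\lambda b\big(T'(f)e_\lambda\big)e_\lambda\in L_2(\mu).$$

This variance is the information bound for $b(T(f))$, see [22, Chapter 25]. So $G_f$ is the only possible limit of an efficient estimate.

**Theorem 4.1.** *Under the assumptions above, suppose that $r_n(T,U)=O(n^{-\beta})$ for some $\beta\in(0,1/2]$, either for the sample or in white noise. Let*

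$$2t+d>2(1-\beta)(2s+d). \tag{4.1}$$

*For a well posed problem this means simply $t>s$. Let $K\subset U$ be bounded in $\|\cdot\|_{(t)}$ and lie at a positive distance from $(1+E)\setminus U$. Then there are estimates $\hat T_n$, based on the sample, with the following properties.*

**A.** *Uniformly in $f\in K$,*

$$\sqrt n\,\mathbf E_f\|\hat T_n-T(f)\|\le C\ell_0(f)+o(1).$$

**B.** *At every pregaussian $f\in K$, the sequence $\sqrt n(\hat T_n-T(f))$ converges in law in $\mathcal B$ to $G_f$. It is efficient: for every $b\in\mathcal B^*$,*

$$\sqrt n\;b\big(\hat T_n-T(f)\big)=n^{-1/2}\sum_{i=1}^n\big(\psi_b(\xi_i)-\mathbf E_f\psi_b(\xi_1)\big)+o_P(1). \tag{4.2}$$

**C.** *If $\beta=1/2$, then $\sup_U\ell_0<\infty$. If in addition $\mathcal B$ contains no isomorphic copy of $c_0$, for instance if $\mathcal B=L_q$ with $1\le q<\infty$, then every $f\in U$ is pregaussian.*

For the proof we write

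$$W_n(\Psi,V)=\inf_{\hat\Psi}\sup_{f\in V}\mathbf E_f\|\hat\Psi-\Psi(f)\|$$

for the minimax risk from a sample. It is subadditive in $\Psi$. If $\|\Psi\|\le C$, we may assume $\|\hat\Psi\|\le2C$, since replacing larger values by zero does not increase the loss.

Put $\gamma=(t-s)/(2t+d)\in(0,1/2)$. Condition (4.1) says that $\beta+2\gamma(1-\beta)>1/2$. Fix $0<\beta_1<\beta$ and $0<\gamma_2<\gamma_1<\gamma$ such that

$$\beta_1+2\gamma_2(1-\beta_1)>1/2, \tag{4.3}$$

and put $\delta=n^{-\gamma_1}$, $R=n^{\gamma_2}$.

**1. The nonlinear part.** For $f\in K$ let

$$V^f=\{f+h:\ h\in E,\ \|h\|_{(s)}\le2\delta\},\qquad \Delta_f(f+h)=T(f+h)-T(f)-T'(f)h.$$

In the next lemma the center $f$ is regarded as known.

**Lemma 4.1.** $\ \sup_{f\in K}W_{\lceil n/2\rceil}(\Delta_f,V^f)=o(n^{-1/2})$.

**Proof.** By assumption, or by Theorem 3.1, we have $r_N^{\rm wn}(T,U)=O(N^{-\beta_1})$. Since $R\delta\to0$, for large $n$ all points $f+zh$ with $0\le z\le R$ and $\|h\|_{(s)}\le2\delta$ lie in $U$.

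Fix an integer $k\ge3$ with $k(\gamma_1-\gamma_2)\ge1$, so that $(R\delta)^k\le1/n$. By Taylor's formula,

$$T(f+zh)=\sum_{i<k}c_iz^i+O(1/n),\qquad0\le z\le R,$$

where $c_0=T(f)$ and $c_1=T'(f)h$. Put $z_j=Rj/k$ for $1\le j\le k$, and solve the Vandermonde system

$$\sum_{j=1}^kw_j\,(j/k)^i=R^{-i}\,I(i\ge2),\qquad0\le i<k.$$

Its matrix does not depend on $n$, so $\sum|w_j|\le CR^{-2}$. Moreover,

$$\Delta_f(f+h)=\sum_{j=1}^kw_j\,T(f+z_jh)+O(1/n). \tag{4.4}$$

Let $Y$ be white noise of volume $N=\lfloor n/\ln^4n\rfloor$ with signal $f+h$. Then $f+z_j(Y-f)$ is white noise with signal $f+z_jh$ and volume at least $N/R^2$. By the median argument, we can estimate all $k$ values in (4.4) within $C(N/R^2)^{-\beta_1}$, with joint probability at least $3/4$. By (4.3), for some $c>0$ and all large $n$,

$$r_N^{\rm wn}(\Delta_f,V^f)\le CR^{-2}(N/R^2)^{-\beta_1}+C/n\le n^{-1/2-c}.$$

Apply Theorem 3.1 again, now to $\Delta_f$ on $V^f$, and then the median argument with $\lceil18\ln n\rceil$ copies. This uses fewer than $n/2$ observations. It gives error at most $Cn^{-1/2-c}\ln n$, outside an event of probability $1/n$. Since $\Delta_f$ is bounded, the lemma follows. $\square$

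**2. The linear part.** The following lemma is essentially due to Mendelson and Zinn [15] and to Bartl and Mendelson [1]. We include the short proof. Put $Z_\lambda=Z(e_\lambda)$.

**Lemma 4.2.** *Let $A:E\to\mathcal B$ be a bounded linear operator, and let $\ell=\sup_J\mathbf E\|\sum_{|\lambda|<J}Z_\lambda Ae_\lambda\|$. Then the map $\Psi(f)=A(f-1)$ satisfies $W_n(\Psi,U)\le C\sqrt\kappa\,\ell/\sqrt n$.*

**Proof.** We may assume $0<\ell<\infty$. Take a norming sequence $(b_i)$ in the unit ball of $\mathcal B^*$. Then $b_i(Ah)=\int\psi_ih\,d\mu$ with $\psi_i=\sum b_i(Ae_\lambda)e_\lambda\in L_2$. By Fatou's lemma, $\mathbf E\sup_i|Z(\psi_i)|\le\ell$.

By Talagrand's theorem [21, Theorem 2.1.8], such a family lies in the closed convex hull of $0$ and a sequence $(v_j)_{j\ge1}$ with $\|v_j\|_2\le C_0\ell/\sqrt{\ln(j+1)}$, where $C_0$ is absolute. Put $\sigma=C_0\sqrt\kappa\,\ell$ and

$$\hat v_j=\frac1n\sum_{i=1}^nv_j(\xi_i)\,I\Big(|v_j(\xi_i)|\le\frac{\sigma\sqrt n}{\ln(j+1)}\Big).$$

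Since $\mathbf E_fv_j^2\le\sigma^2/\ln(j+1)$, the bias of $\hat v_j$ is at most $\sigma/\sqrt n$. By Bernstein's inequality,

$$\mathbf P_f\big(|\hat v_j-\mathbf E_f\hat v_j|>u\sigma/\sqrt n\big)\le2(j+1)^{-u/2},\qquad u\ge3.$$

Hence $\mathbf E_f\sup_j|\hat v_j-\int v_jf|\le C\sigma/\sqrt n$.

Choose $\tilde f$, from a countable dense subset of $U$, minimizing $\sup_j|\hat v_j-\int v_j\tilde f|$ up to $\sigma/\sqrt n$. Since $\|A(\tilde f-f)\|\le\sup_j|\int v_j(\tilde f-f)|$, the estimate $A(\tilde f-1)$ has the required risk. $\square$

**3. Proof of Theorem 4.1.**

*A preliminary estimate.* Use the first $\lceil n/\ln n\rceil$ observations to form the empirical wavelet series $\tilde f$ over the levels with $2^{|\lambda|}\le n^{1/(2t+d)}$. By Bernstein's inequality, with probability $1-O(n^{-2})$ all these coefficients have error at most $n^{-1/2}\ln^2n$. On this event, uniformly on $K$ and for large $n$,

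$$\|\tilde f-f\|_{(s)}\le Cn^{-\gamma}\ln^2n\le\delta/4.$$

Fix a dense sequence in $U$. Let $g$ be its first element within $\delta/2$ of $\tilde f$, or its first element if there is none. Then $\|g-f\|_{(s)}\le\delta$ with probability $1-O(n^{-2})$.

*Choice of a level.* Let $\hat P$ be the empirical measure of the remaining $n'\sim n$ observations. For fixed $J$, the vector $\sqrt n\,\Pi_J(\hat P-f)$ is a normalized sum of bounded independent terms in a finite-dimensional space. Its Kantorovich distance from $\sum_{|\lambda|<J}\zeta_\lambda e_\lambda$, for the norm $\|\cdot\|_{(s)}$, therefore tends to zero uniformly in $f\in U$.

Let $J=J_n\to\infty$ so slowly that this remains true and, for large $n$,

$$\|\Pi_J\hat P\|_{(s)}\le\ln n,\qquad\sup_{f\in U}\sqrt n\,\mathbf E_f\|\Pi_J(\hat P-f)\|_{(s)}\le\ln n. \tag{4.5}$$

*The estimate.* For each of the countably many values of $g$, put

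$$\Psi_g(p)=T(p)-T'(g)\Pi_Jp,\qquad V_g=\{p\in U:\ \|p-g\|_{(s)}\le\delta\}.$$

Let $\hat\Psi_g$ be an estimate from the remaining observations whose maximal risk on $V_g$ is at most $W_{n'}(\Psi_g,V_g)+1/n$. We take these estimates uniformly bounded. Define

$$\hat T_n=\hat\Psi_g+T'(g)\Pi_J\hat P.$$

*Its error.* Let $f\in K$ be the true density, and suppose that $\|g-f\|_{(s)}\le\delta$. Then $f\in V_g\subset V^f$. To bound the number $W_{n'}(\Psi_g,V_g)$ we may use any comparison estimate, including one built around the fixed point $f$. We have

$$\Psi_g(f+h)=\Psi_g(f)+\Delta_f(f+h)+T'(f)(I-\Pi_J)h+\big(T'(f)-T'(g)\big)\Pi_Jh.$$

The first term is constant on $V^f$. The minimax risks of the other three on $V^f$ are bounded as follows.

* For the second term the risk is $o(n^{-1/2})$, by Lemma 4.1.
* For the third it is at most $C\ell_J(f)/\sqrt n$. This follows from Lemma 4.2 and Anderson's inequality, which compares $(Z_\lambda)$ with $\sqrt\kappa\,(\zeta_\lambda)$.
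* For the fourth it is at most $C\delta\ln n/\sqrt n$, by (4.5), since $\|T'(f)-T'(g)\|\le C\delta$.

Now

$$\hat T_n-T(f)=\big(\hat\Psi_g-\Psi_g(f)\big)+T'(g)\Pi_J(\hat P-f).$$

Replacing $T'(g)$ by $T'(f)$ here costs at most $C\delta\ln n/\sqrt n$ in mean. The event on which the preliminary estimate fails contributes $O(n^{-2}\ln n)$. Thus, uniformly on $K$,

$$\sqrt n\;\mathbf E_f\big\|\hat T_n-T(f)-T'(f)\Pi_J(\hat P-f)\big\|\le C\ell_J(f)+o(1). \tag{4.6}$$

By the choice of $J$, the Kantorovich distance between $\sqrt n\,T'(f)\Pi_J(\hat P-f)$ and $G_{f,J}$ tends to zero uniformly. Since $\mathbf E\|G_{f,J}\|\le\ell_0(f)$ and $\ell_J\le2\ell_0$, we obtain **A**.

If $f$ is pregaussian, the right side of (4.6) tends to zero and $G_{f,J}\to G_f$. This gives the convergence in **B**. Further,

$$b\big(T'(f)\Pi_J(\hat P-f)\big)=\int\Pi_J\psi_b\,(d\hat P-f\,d\mu),$$

and $\Pi_J\psi_b\to\psi_b$ in $L_2$. This gives (4.2).

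*Part* **C**. Suppose that some estimate $\tilde T_n$ has error at most $A/\sqrt n$ with probability at least $3/4$ on $U$, for all large $n$. Fix $f\in U$ and $J$. Consider the submodel $f+h/\sqrt n$, where $h$ lies in the range of $\Pi_J$. In either model it is locally asymptotically normal, with Fisher information $\mathcal I\le\kappa I$.

Choose $\hat h$ in that range so that $T'(f)\hat h$ is nearest to $\sqrt n(\tilde T_n-T(f))$. For each $h$ and large $n$, we have $\|T'(f)(\hat h-h)\|\le3A$ with probability at least $3/4$.

Apply the local asymptotic minimax theorem [22, Theorem 8.11] with the bowl-shaped loss $I(\|T'(f)x\|>3A)$. For a centered Gaussian vector $\theta$ with covariance $\mathcal I^{-1}$, it gives

$$\mathbf P\big(\|T'(f)\theta\|>3A\big)\le1/4.$$

By Fernique's theorem, $\mathbf E\|T'(f)\theta\|\le CA$ with an absolute constant $C$. By Anderson's inequality, $\mathbf E\|G_{f,J}\|\le C\kappa A$. Hence $\sup_U\ell_0<\infty$.

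In the same way, the partial sums of $\sum Z_\lambda T'(f)e_\lambda$ are bounded in mean. In a space without $c_0$, such a Gaussian series converges almost surely and in mean, by the theorem of Hoffmann-Jørgensen and Kwapień [12]. Anderson's inequality then gives $\ell_J(f)\to0$. $\square$

**Remark 4.1.** The space $c_0$ is a real exception. Enumerate the wavelets as $e_1,e_2,\dots$ and put $T(f)=\big(\int e_if\,d\mu/\sqrt{\ln(i+1)}\big)_{i\ge1}\in c_0$. This problem is well posed by Lemma 4.2. No $f$ is pregaussian, because $Z_i/\sqrt{\ln(i+1)}$ does not tend to zero.

## 5. Estimation of fractional derivatives in the uniform norm.

The unbiased estimate of $D^\alpha F$ in [18] has unbounded paths, so it gives no uniform confidence region. Fractional integrals of a squared density also appear there, as asymptotic variances in the spectral problem. We illustrate Theorem 4.1 on both kinds of object, for a probability density.

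Let $d=1$ and $0\le\alpha<1/2$, and identify the torus with $[0,1)$. Put

$$k_x(u)=\frac{I(u<x)\,(x-u)^{-\alpha}}{\Gamma(1-\alpha)},\qquad T_p(f)(x)=\int_0^1k_x(u)f^p(u)\,du,\quad0\le x\le1.$$

Thus $T_1(f)=D^\alpha F$ and $T_2(f)=I^{1-\alpha}[f^2]$.

**Theorem 5.1.** *Let $p=1$ and $t>0$, or $p=2$ and $t>1/4$. Let $K$ be a class of periodic densities, bounded in $\|\cdot\|_{(t)}$ and uniformly bounded away from zero. There are efficient estimates $\hat T_n$ such that, for every $f\in K$, the process $\sqrt n(\hat T_n-T_p(f))$ converges in law in $C[0,1]$ to the centered Gaussian process with covariance*

$$p^2\,\mathrm{Cov}_f\big((k_xf^{p-1})(\xi_1),\,(k_yf^{p-1})(\xi_1)\big).$$

**Proof.** Take $s=t/2$ if $p=1$, and $s=1/4$ if $p=2$. For large $\kappa$, put

$$U=\{f\in1+E:\ \|f\|_{(s)}<\kappa,\ 1/\kappa<f<\kappa\}.$$

The map $T_p$ is a continuous polynomial. Since $\|k_x-k_y\|_2^2\le C|x-y|^{1-2\alpha}$, the process $x\mapsto Z(k_xf^{p-1})$ has a continuous version. Its wavelet expansion converges in mean in $C[0,1]$, by martingale convergence. So every $f\in U$ is pregaussian, and it remains to find the speed in white noise.

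For $p=1$, the estimate $Y(k_x)$ has uniform error $O_P(n^{-1/2})$.

For $p=2$, let $\Pi$ be the orthogonal projection onto the constants and the wavelets with $2^{|\lambda|}\le n$. Regard $k_x$ as a multiplication operator, and put $A_x=\Pi k_x+k_x\Pi-\Pi k_x\Pi$. This operator has finite rank. Uniformly in $x$ and $f\in U$,

$$T_2(f)(x)-\langle f,A_xf\rangle=\int k_x(f-\Pi f)^2=O(n^{-1/2}),$$

$$\|A_xf\|_2\le C,\qquad\|A_x\|_{HS}^2\le Cn.$$

The statistic $\langle Y,A_xY\rangle-n^{-1}\mathrm{tr}\,A_x$ is unbiased for $\langle f,A_xf\rangle$. Its variance is

$$4n^{-1}\|A_xf\|_2^2+2n^{-2}\|A_x\|_{HS}^2=O(1/n).$$

Apply the median argument with $C\ln n$ copies at each point $x=i/n$, and interpolate linearly. Since $T_2(f)$ is Hölder of order $1-\alpha>1/2$, we obtain $r_n^{\rm wn}=O(\sqrt{\ln n/n})$. Theorem 4.1 now applies with $\beta$ close to $1/2$. $\square$

**Remark 5.1.** The linear case $p=1$ is close to known results on smoothed empirical processes [20]. For $p=2$ the bound $1/4$ cannot be lowered in general: below it, even $\int f^2$ is not estimable at the speed $1/\sqrt n$ [2].

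## 6. Concluding remarks.

**A. The logarithms.** We do not know whether the logarithmic factors in (3.1) can be replaced by constants. So for general $T$ we have proved that well posedness in one model gives the speed $1/\sqrt n$ in the other only up to logarithms. For smooth $T$, Theorem 4.1 removes them in the passage from white noise to the sample, at the price of $t>s$.

**B. Vanishing densities.** The bounds for $r^{\rm sam}$ in Theorem 3.1 use only $f\le\kappa$. The bounds for $r^{\rm wn}$ need the lower bound in (1.1). Indeed, let $f$ equal $2\theta^2$ on $[0,\frac12]$ and $2-2\theta^2$ on $(\frac12,1]$, where $0\le\theta\le\frac12$. The minimax speed for $\theta$ is $n^{-1/2}$ from a sample, but $n^{-1/4}$ in white noise.

**C. Other models and computation.** Theorem 2.1 uses nothing about the experiments except (2.1), so it applies to any pair for which that inequality can be checked. Our estimates use exponentially large nets and nearly minimax rules. They settle what accuracy is attainable, and we make no claim about the cost of computing them.
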